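# When Is Transitive Proxy Voting Strategyproof? A Condorcet Characterisation for Majoritarian Mechanisms on Minimally Rich Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Harding's model of transitive proxy voting ('liquid democracy'), a voter settles some comparisons between alternatives herself and leaves the rest to a proxy. Harding showed that this can permit manipulation even when preferences are single-peaked. This paper determines when manipulation can be avoided. It considers any domain of strict rankings in which every alternative can be ranked first, with partial ballots that are intersections of rankings from the domain. It allows any deterministic mechanism meeting two conditions: a ranking cast by a majority elects its top alternative, and a lone delegation to an agreeing proxy is counted.

The main theorem says that strategyproof mechanisms of this kind exist for all electorate sizes if and only if every odd profile from the domain has a Condorcet winner. On those domains, resolving delegations one pair of alternatives at a time always yields a winner. The resulting mechanism is group strategyproof and satisfies participation and both of Harding's monotonicity properties. By contrast, with at least three alternatives and an odd electorate of at least five, every mechanism of this kind which copies whole ballots is manipulable.

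## 1 Introduction

Liquid democracy lets a voter pass her vote to a proxy, who may pass it on in turn. Harding (2022) observed that a voter who delegates usually has some opinions already, and that these constrain whom she will accept as a proxy. This gives proxies a new reason to lie, since a proxy's ballot determines which votes she receives. Harding proved that, under her `SUBSET` mechanism, every onto and non-dictatorial rule is manipulable on the single-peaked domain with three alternatives.

Restricting preferences is the classical response to the Gibbard–Satterthwaite Theorem (Gibbard 1973; Satterthwaite 1975), and single-peakedness is its best known success. So Harding's result raises a general question. On which domains, if any, can liquid democracy be strategyproof?

I answer this question for *minimally rich* domains, those in which every alternative is first in some ranking. No connectedness or geometric structure is assumed. Partial ballots are intersections of rankings from the domain. A mechanism may process the voters' reports in any deterministic way, subject to two conditions. First, if everyone votes directly and a majority cast the same ranking, its top alternative wins. Second, if just one voter delegates, and her first-choice proxy agrees with everything she has decided, she is counted as casting that proxy's ranking. Under these assumptions the findings are as follows.

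**Condorcet Winners Are Necessary.** With an odd electorate of at least five, a strategyproof mechanism must elect a Condorcet winner whenever everyone votes directly. Nothing similar holds without delegation: issue-by-issue majority voting is strategyproof on separable preferences, where Condorcet winners can fail to exist.

**Condorcet Winners Are Sufficient.** Suppose every odd profile from the domain has a Condorcet winner. Let each comparison a voter leaves open be settled by the first person on her delegation chain who has an opinion about it. The completed ballots may lie outside the domain, and may even be cyclic. Nevertheless their majority relation always has a winner, and electing it is group strategyproof.

**There Is Little Freedom in Resolving Delegations.** With at least three alternatives and an odd electorate of at least five, copying whole ballots always permits manipulation. Moreover, suppose every delegation to an agreeing direct voter is counted and the electorate is odd and large enough. Then a strategyproof mechanism must coincide with the pairwise one at every profile where chains end at direct voters and those voters are sufficiently varied.

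Section 2 discusses earlier work and Section 3 presents the model. Section 4 proves necessity. Section 5 proves the combinatorial theorem behind sufficiency, and Section 6 assembles the characterisation. Section 7 examines how delegations must be resolved.

## 2 Related Work

### 2.1 Manipulation in Proxy Votes

The reports and the notions of manipulation and monotonicity used here come from Harding (2022). Her single-peaked impossibility concerns one domain and one proxy mechanism. Bielous and Meir (2023) study a spatial model in which voters follow the nearest proxy on a line, and show that proxies can manipulate the weighted median. Both papers fix a way of resolving delegations and then find a manipulation. Here both the domain and the treatment of delegations vary.

### 2.2 Pairwise Delegation

Delegating individual comparisons is an idea of Brill and Talmon (2018). Christoff and Grossi (2017) study its analogue for interdependent binary issues. Both point out that the resulting ballots can be inconsistent, and Harding rejects pairwise delegation partly for this reason. My mechanism is pairwise delegation with one proxy per voter. What I add is a determination of when it yields a winner, and a proof that incentives largely force it on us.

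### 2.3 Domain Restrictions

Condorcet winners exist for odd electorates with preferences single-peaked on a line (Black 1948) or a tree (Demange 1982). Strategyproof direct voting is possible far more widely (Barberà, Sonnenschein and Zhou 1991; Nehring and Puppe 2007).

Several converse results are known. Chatterji, Sanver and Sen (2013) and Chatterji and Massó (2018) derive weak forms of single-peakedness from richness assumptions and rules which use only voters' top choices. Dasgupta and Maskin (2008) show that majority rule works on the most domains among rules satisfying axioms that include independence of irrelevant alternatives. Campbell and Kelly (2003) characterise Condorcet's rule by strategyproofness on the set of profiles which have a Condorcet winner. I assume neither tops-onlyness nor independence, and the existence of Condorcet winners is a conclusion.

Puppe and Slinko (2019) study domains on which the majority relation is always *transitive*. For those domains Theorem 2 below is immediate. Its content lies in the case where majority cycles occur but a winner always exists. The observation that two majority comparisons must occur together in some ranking, which I use repeatedly, appears in their work and in that of Nehring and Puppe.

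## 3 Introducing the Model

### 3.1 Notation

Let $A$ be a set of $m\ge2$ alternatives and $N$ a set of $n\ge2$ voters, both finite. I treat a relation on $A$ as a set of comparisons $a\succ b$. A *tournament* contains exactly one comparison for each pair of alternatives. Its *winner*, if there is one, is the alternative which beats all others. A *ranking* is a transitive tournament.

A *domain* $\mathcal D$ is a nonempty set of rankings. Unless stated otherwise, $\mathcal D$ is minimally rich, and for each $x\in A$ I fix $L_x\in\mathcal D$ with $x$ first. Write
$$[a\succ b]=\{K\in\mathcal D : a\succ b\in K\}.$$

**Definition 1 (Condorcet Winner Domain).** $\mathcal D$ is a *Condorcet winner domain* if the majority tournament of every list of an odd number of rankings from $\mathcal D$ has a winner.

### 3.2 Proxy Votes

A *ballot* is the intersection of a nonempty set of rankings from $\mathcal D$. So a ballot contains every comparison shared by all its extensions in $\mathcal D$. It describes a voter who has narrowed her opinion down to some set of admissible rankings. On the unrestricted domain, the ballots are exactly the strict partial orders.

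Following Harding, voter $i$ submits a *report* $(P_i,S_i,D_i)$. Here $P_i$ is a ballot, $S_i$ orders the other voters as potential proxies, and $D_i\in\mathcal D$ is a default extending $P_i$. Write $s(i)$ for her *first choice*, the top of $S_i$.

If $P_i$ is a ranking $K$, then $i$ is a *direct voter* and I say that she *votes $K$*. Otherwise she is a *delegator*. A *mechanism* $F$ assigns an alternative to each profile of reports.

### 3.3 Properties of Mechanisms

**Definition 2 (Strategyproofness).** $F$ is *strategyproof* if no voter $i$ can, by changing her report, change the outcome from $a$ to some $b$ with $b\succ a\in P_i$, where $P_i$ is her original ballot. It is *group strategyproof* if no coalition can do so with $b\succ a\in P_i$ for every member $i$.

This excludes both of Harding's forms of manipulation: misrepresenting one's preferences and misrepresenting one's choice of proxy.

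**Definition 3 (Majority).** $F$ satisfies *Majority* if, whenever all voters are direct and more than half vote the same ranking, the top of that ranking is elected.

Majority is much weaker than Condorcet consistency. Plurality and instant runoff both satisfy it.

**Definition 4 (Delegation).** $F$ satisfies *Delegation* if, whenever the first choice of a delegator $i$ votes a ranking $K\supseteq P_i$, the outcome is the same as if $i$ voted $K$. It satisfies *Lone Delegation* if this holds whenever $i$ is the only delegator.

Lone Delegation says nothing about chains, cycles, or voters who disagree with their proxies.

I will also use the following properties, of which the first three are Harding's.

- *Anonymity:* renaming the voters does not affect the outcome.
- *Addition monotonicity:* if $a$ wins, it still wins after a comparison $a\succ b$ is added to one ballot.
- *Deletion monotonicity:* if $a$ wins, it still wins after a comparison $b\succ a$ is removed from one ballot.
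- *Participation:* the arrival of a new voter $i$ never changes the outcome from $b$ to $a$ with $b\succ a\in P_i$, wherever the other voters insert $i$ in their orders over proxies.

In the monotonicity properties everything else is held fixed, and both reports must be admissible. Participation applies to mechanisms defined for variable electorates.

### 3.4 Examples of Mechanisms

**Definition 5 (Copying).** $F$ is a *copying mechanism* if, whenever there is a single delegator, the outcome is one that would result from her voting either her default or some other voter's ranking.

Each of Harding's pairs $(f,g)$, consisting of a voting rule $f$ and a rule $g$ for permitting proxies, is a copying mechanism. It satisfies Lone Delegation if $g$ permits every direct voter whose ranking extends the delegator's ballot. Her `SUBSET` and `UNIV` mechanisms both do so.

**Definition 6 (`PAIRWISE`).** The *chain* of voter $i$ is $i,s(i),s(s(i)),\dots$. Her *completed ballot* is the tournament $T_i$ which orders each pair as the first voter on her chain whose ballot compares that pair does. If there is no such voter, $T_i$ follows $D_i$ on that pair.

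The *collective tournament* is the majority relation of $T_1,\dots,T_n$, with ties broken by a fixed ranking $L^0\in\mathcal D$. `PAIRWISE` elects its winner, and is *well defined* if a winner always exists.

Since $P_i\subseteq T_i$, no voter is counted against an opinion she has expressed. This is the counterpart of Harding's Zero Regret.

For example, take the single-peaked domain on the axis $a,b,c$. Suppose a voter has decided only that $b\succ c$, and her first choice votes $cba$. `SUBSET` forbids this delegation, so the proxy may be tempted to vote $bac$ in order to receive it. `PAIRWISE` gives the delegator the completed ballot $bca$. The proxy then already has her support on every pair she has left open.

## 4 Strategyproofness and Condorcet's Rule

Throughout this section $n=2h+1\ge5$, and $F$ is strategyproof and satisfies Majority and Lone Delegation. I begin with three standard observations.

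**Lemma 1.**

1. *If all members of a coalition vote $K$, no joint change of their reports gives an outcome which $K$ ranks higher.*
2. *If the outcome is $u$ and some voters switch to voting $L_u$, the outcome remains $u$.*
3. *If more than half the voters vote $L_x$, the outcome is $x$, whatever the others report.*

*Proof.* For 1, start from the changed profile and restore the members' reports one at a time. Each step weakly improves the outcome according to $K$, since otherwise the voter just restored would gain by undoing it. Part 2 follows, since the voters who switched could obtain $u$ by switching back. For 3, let $u$ be the outcome and switch all the other voters to $L_u$. Part 2 and Majority give $u=x$. ∎

Part 1, applied in both directions, shows that a direct voter's order over proxies never affects the outcome.

The next lemma is where delegation matters. It concerns an alternative which is one vote short of a majority.

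**Lemma 2.** *Suppose $h$ voters vote $L_x$, and a further voter $i$ has one of them as her first choice. If the outcome is $u\ne x$, then $u\succ x\in P_i$.*

*Proof.* If $i$ is direct, this holds because she could obtain $x$ by voting $L_x$. So suppose she is a delegator, and let $j=s(i)$. By Lemma 1(2), we may assume that the remaining $h$ voters vote $L_u$.

Take any $K\in\mathcal D$ extending $P_i$, and let $v$ be the outcome when $j$ switches to $K$. Strategyproofness for $j$ implies that $L_x$ ranks $u$ at least as high as $v$. By Lone Delegation, $v$ is also the outcome of the direct profile
$$(K,\ K,\ \underbrace{L_x,\dots,L_x}_{h-1},\ \underbrace{L_u,\dots,L_u}_{h}).$$
Since $h\ge2$, someone here votes $L_x$. She could obtain $u$ by switching to $L_u$. So $L_x$ ranks $v$ at least as high as $u$, and hence $v=u$.

In this profile, $i$ and $j$ could obtain $x$ by both switching to $L_x$. Lemma 1(1) therefore gives $u\succ x\in K$. As this holds for every extension $K$ of $P_i$ in $\mathcal D$, we have $u\succ x\in P_i$. ∎

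**Theorem 1.** *Let $\mathcal D$ be minimally rich and let $n\ge5$ be odd. Suppose $F$ is strategyproof and satisfies Majority and Lone Delegation. Then every profile of $n$ direct voters has a Condorcet winner, and $F$ elects it.*

*Proof.* Suppose instead that a direct profile has outcome $x$, although $h+1$ voters rank some $y$ above $x$. By Lemma 1(2), we may assume that the other $h$ voters vote $L_x$. Call this the target profile. Let $i$ be one of the $h+1$ voters, and let $C$ consist of the other $h$ of them.

Keep the $L_x$ voters fixed. Let $i$ submit the ballot
$$P=\bigcap_{K\in[y\succ x]}K,$$
with an $L_x$ voter as her first choice. By Lemma 2, the following holds whatever $C$ reports:

$(*)$ If the outcome $u$ is not $x$, then every ranking in $[y\succ x]$ puts $u$ above $x$.

First let everyone in $C$ vote $L_y$. Voter $i$ could obtain $y$ by voting $L_y$, and $y\succ x\in P$. So the outcome is not $x$.

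Now switch the members of $C$ to their target rankings one at a time. Suppose the outcome before a switch is $u\neq x$. The new ranking lies in $[y\succ x]$, so by $(*)$ it puts $u$ above $x$. The outcome after the switch cannot be $x$, or the voter would gain by switching back.

Finally, switch $i$ to her target ranking. The same argument shows that the outcome is still not $x$. But we have reached the target profile, a contradiction. ∎

## 5 Coherent Tournaments

For the converse, we must show that `PAIRWISE` is well defined on every Condorcet winner domain. Definition 1 does not apply directly, because completed ballots need not belong to $\mathcal D$. They do, however, have the following property.

**Definition 7 (Coherence).** A tournament is *coherent* if any two of its comparisons occur together in some ranking in $\mathcal D$.

In particular, a coherent tournament $U$ respects implications:
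$$a\succ b\in U\ \text{ and }\ [a\succ b]\subseteq[c\succ d]\quad\Longrightarrow\quad c\succ d\in U. \tag{1}$$

**Lemma 3.** *Every completed ballot and every collective tournament is coherent.*

*Proof.* Take two comparisons of $T_i$. If they come from the same ballot, or both from the default, some ranking in $\mathcal D$ contains both. Otherwise, one comes from a ballot $P_k$ which is silent on the pair involved in the other. Then some extension of $P_k$ in $\mathcal D$ contains both.

The collective tournament is the majority relation of an odd number of coherent tournaments, counting $L^0$ when $n$ is even. Any two majorities intersect. So any two collective comparisons occur together in a coherent tournament. ∎

**Theorem 2.** *On a minimally rich Condorcet winner domain, every coherent tournament has a winner.*

I first treat the case in which the comparisons are governed by independent binary coordinates. The general case is then reduced to it.

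### 5.1 Tournaments on a Cube

Let $H_1,\dots,H_r\subseteq\mathcal D$, with no two equal or complementary. Let $B\subseteq A$ be nonempty. Suppose that for all distinct $a,b\in B$, the set $[a\succ b]$ is some $H_i$ or its complement. Call $i$ the *label* of the pair.

Each $t\in\{0,1\}^r$ defines a tournament $T(t)$ on $B$. If $[a\succ b]=H_i$, it contains $a\succ b$ when $t_i=1$ and $b\succ a$ when $t_i=0$.

For $x\in B$, let $t^x$ record which of the sets $H_i$ contain $L_x$. Then $T(t^x)$ is the restriction of $L_x$ to $B$. Let $I_x$ be the set of labels of pairs in $B$ containing $x$. Since $x$ is first in $L_x$,
$$x\text{ wins }T(t)\quad\Longleftrightarrow\quad t\text{ agrees with }t^x\text{ on }I_x. \tag{2}$$

**Lemma 4.** *Suppose $T(t)$ has a winner whenever $t$ differs from some $t^x$, $x\in B$, in exactly one coordinate. Then $T(t)$ has a winner for every $t$.*

*Proof.* We use induction on $|B|$, the case $|B|=1$ being trivial. Choose $x$ with $|I_x|$ maximal. Let $y$ be second in $T(t^x)$, and let $i$ be the label of $\{x,y\}$.

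Take $j\in I_x\setminus\{i\}$ and flip coordinate $j$ of $t^x$. The new winner $z$ is not $x$. It beats $x$, so $\{x,z\}$ has label $j$, and hence $z\ne y$. It also beats $y$, which it did not do before the flip. So $\{y,z\}$ has label $j$. Since both $L_x$ and $L_y$ put $y$ above $z$, we have $t^y_j=t^x_j$.

Thus $I_y\supseteq I_x$, and maximality gives $I_y=I_x$. On this set, $t^x$ and $t^y$ differ only at $i$. No pair $\{y,z\}$ with $z\ne x$ has label $i$, since $L_x$ and $L_y$ agree on such pairs. By (2), for every $t$,
$$y\text{ wins within }B\setminus\{x\}\quad\Longleftrightarrow\quad x\text{ or }y\text{ wins within }B. \tag{3}$$
So whenever there is a winner within $B$, there is one within $B\setminus\{x\}$. The hypothesis therefore passes to $B\setminus\{x\}$. By induction, every $T(t)$ has a winner $z$ within $B\setminus\{x\}$.

If $z=y$, we are done by (3). Otherwise, let $j$ be the label of $\{z,x\}$ and flip coordinate $j$ of $t^z$. The resulting tournament has a winner within $B$ other than $z$. By (3), it also has a winner $w\ne z$ within $B\setminus\{x\}$. So $\{z,w\}$ has label $j$. Deleting $x$ therefore leaves $I_z$ unchanged, and (2) shows that $z$ wins $T(t)$ within $B$. ∎

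### 5.2 Proof of Theorem 2

We need two preliminaries.

First, take $L\in\mathcal D$ and a nonempty $G\subseteq\mathcal D$. Form the odd profile with one copy of each ranking in $G$ and $|G|-1$ further copies of $L$. Write $L^G$ for its majority tournament. It is obtained from $L$ by reversing exactly those comparisons which every ranking in $G$ reverses. By hypothesis, $L^G$ has a winner.

Second, identify each ranking $K$ with the skew-symmetric matrix having $K(a,b)=1$ when $a\succ b\in K$. Let $V$ be the cone of nonnegative combinations of these matrices, for $K\in\mathcal D$. Its elements are the majority margins of weighted profiles. Each $v\in V$ has three properties.

- **(V1)** If $[a\succ b]\subseteq[c\succ d]$, then $v(a,b)\le v(c,d)$.
- **(V2)** If $v(a,b)>0$ and $v(c,d)>0$, then $[a\succ b]$ meets $[c\succ d]$.
- **(V3)** If $v$ has no zero off the diagonal, the tournament given by its signs has a winner.

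The first two are immediate. For (V3), approximate the weights by rationals, scale them to even integers and add one voter. This gives an odd profile with the same signs.

Suppose now that the theorem fails, and take a counterexample with as few alternatives as possible. Let $Z\neq\emptyset$ be the set of coherent tournaments without a winner. Measure the disagreement between $v\in V$ and a tournament $U$ by
$$d(v,U)=\sum_{a\succ b\,\in\, U}\min\{v(a,b),0\}^2.$$

**Step 1: $d(v,U)>0$ for every nonzero $v\in V$ and every $U\in Z$.**

Suppose $d(v,U)=0$, and let
$$B=\{a\in A: v(a,b)\ge0\text{ for all }b\}.$$
Then $v$ vanishes on $B\times B$, and $B\ne A$ because $v\ne0$.

Let $w$ be the margin matrix of any odd profile. For small $\varepsilon>0$, the matrix $v+\varepsilon w$ has a winner by (V3). This winner lies in $B$, and is the Condorcet winner of that profile within $B$. So the restriction of $\mathcal D$ to $B$ is a minimally rich Condorcet winner domain. By minimality, $U$ has a winner $u$ within $B$.

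Some $z\in A$ beats $u$ in $U$. We have $v(z,u)\ge0$ because $d(v,U)=0$. Let $G=[z\succ u]$, and let $w$ come from the profile defining $L_u^G$. Then $w(z,u)>0$, so the winner of $v+\varepsilon w$ is some $y\in B\setminus\{u\}$.

This $y$ beats $u$ in $L_u^G$, which means that $[z\succ u]\subseteq[y\succ u]$. By (1), $y$ beats $u$ in $U$. This contradicts the choice of $u$.

**Step 2: there is $K_0\in\mathcal D$ with $-K_0\notin V$.**

Otherwise, some combination of all the rankings in $\mathcal D$, with strictly positive weights, is zero. Every set $[a\succ b]$ then carries exactly half the weight. So none of these sets properly contains another.

Choose $H_1,\dots,H_r$ by taking one set from each distinct complementary pair $\{[a\succ b],[b\succ a]\}$, and put $B=A$. Flipping coordinate $i$ of $t^x$ gives the tournament $L_x^G$, where $G$ is whichever of $H_i$ and its complement omits $L_x$. This tournament has a winner. By Lemma 4, so does every $T(t)$. By (1), every coherent tournament is some $T(t)$, contradicting $Z\ne\emptyset$.

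**Step 3: a closest tournament without a winner.**

Choose $v\in K_0+V$ and $U\in Z$ minimising $d(v,U)$. The minimum is attained, because $Z$ is finite, $d(\cdot,U)$ is the squared distance to an orthant, and the distance between two polyhedra is attained. Step 2 gives $v\ne0$. By Step 1, the set
$$Q=\{a\succ b\in U: v(a,b)<0\}$$
is nonempty.

Let $H_1,\dots,H_r$ now be the distinct inclusion-minimal sets among the $[a\succ b]$ with $a\succ b\in Q$. They intersect pairwise, since $U$ is coherent. By (1) and (V1), every comparison whose set is some $H_i$ belongs to $Q$.

For $t\in\{0,1\}^r$, obtain $U_t$ from $U$ by reversing all comparisons whose set is an $H_i$ with $t_i=0$. Writing $\mathbf 1$ for the all-ones vector, we have $U_{\mathbf 1}=U$.

Each $U_t$ is coherent. Two unreversed comparisons are compatible because $U$ is coherent, and two reversed ones by (V2). Suppose an unreversed comparison $c\succ d$ were incompatible with one reversed on account of $H_i$. Then $[c\succ d]\subseteq H_i$, so $c\succ d\in Q$ by (V1). Minimality gives $[c\succ d]=H_i$, so $c\succ d$ would have been reversed.

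For $t\ne\mathbf 1$ we have $d(v,U_t)<d(v,U)$. By the choice of $(v,U)$, each such $U_t$ has a winner.

**Step 4: some ranking in $\mathcal D$ lies in all but at most one of $H_1,\dots,H_r$.**

Let $B$ be the set of winners of the $U_t$ with $t\ne\mathbf 1$. Two distinct members of $B$ are ordered differently in the tournaments they win. So their pair has a label, and Section 5.1 applies with $T(t)$ the restriction of $U_t$ to $B$.

Suppose the claim is false. Then every $t^x$ has at least two zeros, so flipping one coordinate never gives $\mathbf 1$. The hypothesis of Lemma 4 holds, and $T(\mathbf 1)$ has a winner $u\in B$. By (2), $t^u$ equals $1$ on $I_u$. So $I_u$ omits two distinct indices $i$ and $j$.

Let $t$ and $t'$ have their only zeros at $i$ and at $j$ respectively. By (2), $u$ wins both $T(t)$ and $T(t')$. The winners of $U_t$ and $U_{t'}$ lie in $B$, so both are $u$. Every comparison of $U$ survives in $U_t$ or in $U_{t'}$. Hence nothing beats $u$ in $U$, contradicting $U\in Z$.

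**Step 5: the contradiction.**

If $r=1$, take $K=K'\in H_1$. Otherwise, use Step 4 and renumber so that some $K$ lies in $H_1\cap\dots\cap H_{r-1}$, and take $K'\in H_1\cap H_r$.

The set of each comparison in $Q$ contains some $H_i$. So every comparison in $Q$ occurs in $K$ or in $K'$, and at least one occurs in both. Thus $w=K+K'$ is nonnegative on $Q$ and positive somewhere on $Q$. It follows that
$$\frac{\mathrm d}{\mathrm d\varepsilon}\,d(v+\varepsilon w,U)\Big|_{\varepsilon=0}=2\sum_{a\succ b\,\in\, Q}v(a,b)\,w(a,b)<0.$$
Since $v+\varepsilon w\in K_0+V$ for $\varepsilon>0$, this contradicts the choice of $(v,U)$. ∎

## 6 Characterising the Strategyproof Domains

**Theorem 3.** *For a minimally rich domain $\mathcal D$, the following are equivalent.*

- *(a) $\mathcal D$ is a Condorcet winner domain.*
- *(b) For infinitely many odd $n$, some strategyproof mechanism satisfies Majority and Lone Delegation.*
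- *(c) For every $n\ge2$, `PAIRWISE` is well defined and satisfies group strategyproofness, Majority, Delegation, anonymity, addition and deletion monotonicity, and participation.*

*Proof.* Clearly (c) implies (b).

To see that (b) implies (a), take any profile of an odd number $k$ of rankings. Choose an odd $n\ge\max\{5,k^2\}$ for which a mechanism as in (b) exists. Write $n=qk+\ell$ with $0\le \ell<k\le q$. Take $q$ copies of the profile and add $\ell$ arbitrary rankings from $\mathcal D$. Every margin was at least $q$ in absolute value before the addition, so the majority tournament is unchanged. By Theorem 1, it has a winner.

Now assume (a). `PAIRWISE` is well defined by Lemma 3 and Theorem 2. Majority and anonymity are immediate.

*Delegation.* Suppose $s(i)$ votes $K\supseteq P_i$. Any pair still open when a chain reaches $i$ is settled according to $K$, just as if $i$ voted $K$.

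*Group strategyproofness.* Let $a$ be the outcome, and suppose every member of a coalition has $b\succ a$ in her ballot. Consider any voter $k$ with $a\succ b\in T_k$. No coalition member occurs on her chain up to and including the voter who settles this pair. If her default settles it, no member occurs on her chain at all. So $a\succ b$ remains in $T_k$ whatever the coalition reports. Hence $a$ still beats $b$, and $b$ is not elected.

*Monotonicity.* Adding $a\succ b$ to a ballot, or deleting $b\succ a$, affects only the pair $\{a,b\}$. Every completed ballot which contained $a\succ b$ still does. So if $a$ was the winner, it remains so.

*Participation.* Suppose $b$ wins before $i$ arrives, and $b\succ a\in P_i$. Each old voter's new chain agrees with her old one until it reaches $i$, if it ever does. So her comparison of $a$ and $b$ either is unchanged or becomes $b\succ a$. Voter $i$ contributes a further $b\succ a$. The margin of $b$ over $a$ was nonnegative and is now positive, so $a$ is not elected. ∎

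In particular, all the properties in (c) hold together on the single-peaked domain of any line or tree. By Theorem 1, the negative side often applies at every odd $n\ge5$. If some three rankings in $\mathcal D$ have no Condorcet winner, then neither does the profile which gives them $h$, $h$ and $1$ voters.

None of the assumptions can simply be dropped from the implication from (b) to (a).

**Majority.** A constant mechanism is strategyproof and satisfies Delegation on every domain.

**Lone Delegation.** Consider the minimally rich domain of separable rankings of $\{00,01,10,11\}$. For odd $n$, issue-by-issue majority voting on the defaults' top alternatives satisfies Majority. It is strategyproof because the direct rule is (Barberà, Sonnenschein and Zhou 1991) and $P_i\subseteq D_i$. But the separable rankings
$$00\succ01\succ10\succ11,\qquad 10\succ11\succ00\succ01,\qquad 01\succ11\succ00\succ10$$
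have no Condorcet winner. So on this domain, for odd $n\ge5$, Majority and strategyproofness are compatible until a single delegation has to be counted.

**Minimal richness.** Take $\mathcal D=\{xoyz,\ yxzo,\ zoyx\}$, in which $o$ is never first. These three rankings have no Condorcet winner. Their restrictions to $\{x,y,z\}$ form a minimally rich single-peaked domain, so the collective tournament always has a winner within $\{x,y,z\}$. By the arguments above, electing it is strategyproof and satisfies Majority and Delegation.

## 7 Resolving Delegations

### 7.1 Copying: An Impossibility Result

Theorem 3 shows that the single-peaked domain is not responsible for Harding's impossibility. The next result shows that, given Majority and Lone Delegation, copying fails on every minimally rich domain with at least three alternatives.

**Theorem 4.** *Let $\mathcal D$ be minimally rich, let $m\ge3$, and let $n\ge5$ be odd. No copying mechanism satisfying Majority and Lone Delegation is strategyproof.*

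*Proof.* Suppose $F$ is such a mechanism and is strategyproof. Write $n=2h+1$ and take distinct $a,b,c\in A$. By Theorem 1, the profile with $h$ votes $L_a$, $h$ votes $L_b$ and one vote $L_c$ has a Condorcet winner $y$.

Choose distinct $x,z\in\{a,b,c\}\setminus\{y\}$. Any two of the three groups form a majority. So no alternative is above $y$ in both $L_x$ and $L_z$. In particular, $y\succ z\in L_x$ and $y\succ x\in L_z$.

Now let $h$ voters vote $L_x$ and $h$ vote $L_z$. The remaining voter $i$ submits $L_x\cap L_y$, with default $L_x$ and an $L_z$ voter $j$ as her first choice. Since $F$ copies, $i$ is counted as voting $L_x$ or $L_z$. So the outcome is $x$ or $z$.

If it is $z$, let $i$ switch to $L_y$. Each alternative is then ranked above $y$ by at most $h$ voters, so $y$ is elected by Theorem 1. Since $y\succ z\in L_x\cap L_y$, this is a manipulation.

If it is $x$, let $j$ switch to $L_y$. By Lone Delegation, $i$ is also counted as voting $L_y$, and again $y$ is elected. Since $y\succ x\in L_z$, this too is a manipulation. ∎

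### 7.2 Characterising `PAIRWISE`

**Definition 8 (Diversity).** A profile is *diverse* if both of the following hold.

- Every chain reaches a direct voter.
- Every ordering $a\succ b\succ c$ of three alternatives which occurs in $\mathcal D$ occurs in the ranking of some direct voter who is no delegator's first choice.

Delegation constrains a mechanism only when a voter agrees with a direct proxy. At diverse profiles, strategyproofness settles all the remaining cases, including disagreements along chains of any length.

**Theorem 5.** *Let $\mathcal D$ be minimally rich and let $n\ge2m+1$ be odd. Suppose $F$ is strategyproof and satisfies Majority and Delegation. Then at every diverse profile, the collective tournament has a winner and $F$ elects it.*

*Proof.* Write $n=2h+1$. Suppose $F$ elects $x$ at a diverse profile, although for some $y$ the set $M=\{i:y\succ x\in T_i\}$ has at least $h+1$ members.

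Call $u\ne x$ *strong* if $[y\succ x]\subseteq[u\succ x]$. Any ballot containing $y\succ x$ also contains $u\succ x$ for every strong $u$. For each $u\ne x$ which is not strong, diversity supplies a *witness*: a direct voter who ranks $y\succ x\succ u$ and is no delegator's first choice. There are at most $m-2$ witnesses, all in $M$.

Call $i\in M$ *undecided* if $P_i$ is silent on $\{x,y\}$. In that case $s(i)\in M$. The links from undecided voters to their first choices form a forest on $M$. Its roots have $y\succ x$ in their ballots, and the witnesses are isolated roots.

Choose $C\subseteq M$ of size $h+1$ by taking the witnesses first and then other voters in order of increasing distance from their roots. So $C$ contains the first choice of each of its undecided members. Switch everyone outside $C$ to $L_x$. By Lemma 1(2), the outcome is still $x$. Call this the target profile.

From now on, keep the witnesses and the voters outside $C$ fixed. Then the outcome is always $x$ or strong. For if it were any other $u$, the witness for $u$ could gain by voting $L_x$ and obtaining $x$. This gives the following rule.

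$(**)$ If the outcome is not $x$, it is still not $x$ after a non-witness in $C$ switches to any report whose ballot contains $y\succ x$.

Indeed, her new ballot puts the previous outcome above $x$, so she would otherwise gain by switching back.

Begin with all non-witnesses in $C$ voting $L_y$. By Theorem 1, the outcome is not $x$. Process the undecided members $i$ of $C$ in order of decreasing distance from their roots. When we reach $i$, both $i$ and $s(i)$ are still direct, and neither is a witness.

Choose $K\in[y\succ x]$ extending $P_i$, and switch both voters to $K$, one at a time. By $(**)$, the outcome is not $x$. Then give $i$ her target report, which leaves the outcome unchanged by Delegation.

Finally, give the remaining roots their target reports one at a time, using $(**)$. We reach the target profile with an outcome other than $x$, a contradiction. ∎

## 8 Conclusion

On minimally rich domains, and given Majority and Lone Delegation, liquid democracy can be strategyproof for all electorates exactly when Condorcet winners always exist. This has consequences for both sides of the debate about delegation.

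Critics can point to Theorem 1. Delegation shrinks the class of domains on which majoritarian voting can be strategyproof. On separable preferences, no treatment of chains, cycles or disagreements restores what direct voting offers.

Proponents can point to Theorem 3. Where Condorcet winners exist, delegation can respect every opinion a voter states without giving up strategyproofness, monotonicity or participation. Theorems 4 and 5 identify the cost: we must stop copying whole ballots and, at diverse profiles, count delegations pair by pair.

Harding's concern about intransitive ballots also has a partial answer. If majorities on $\mathcal D$ are always transitive, then so is every completed ballot, since a coherent three-cycle would require three rankings forming a Condorcet cycle. On the other minimally rich Condorcet winner domains a completed ballot may contain cycles, but by Theorem 2 it always has a best alternative.

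I have not classified the domains which become possible when Majority is weakened, for instance to a supermajority requirement, or when mechanisms may randomise. Both are natural next questions.

## References

Barberà, S., Sonnenschein, H. and Zhou, L. (1991). Voting by committees. *Econometrica* 59, 595–609.

Bielous, G. and Meir, R. (2023). Strategic proxy voting on the line. arXiv:2305.10969.

Black, D. (1948). On the rationale of group decision-making. *Journal of Political Economy* 56, 23–34.

Brill, M. and Talmon, N. (2018). Pairwise liquid democracy. *Proceedings of IJCAI 2018*, 137–143.

Campbell, D. E. and Kelly, J. S. (2003). A strategy-proofness characterization of majority rule. *Economic Theory* 22, 557–568.

Chatterji, S. and Massó, J. (2018). On strategy-proofness and the salience of single-peakedness. *International Economic Review* 59, 163–189.

Chatterji, S., Sanver, R. and Sen, A. (2013). On domains that admit well-behaved strategy-proof social choice functions. *Journal of Economic Theory* 148, 1050–1073.

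Christoff, Z. and Grossi, D. (2017). Binary voting with delegable proxy: an analysis of liquid democracy. *Proceedings of TARK 2017*. arXiv:1707.08741.

Dasgupta, P. and Maskin, E. (2008). On the robustness of majority rule. *Journal of the European Economic Association* 6, 949–973.

Demange, G. (1982). Single-peaked orders on a tree. *Mathematical Social Sciences* 3, 389–396.

Gibbard, A. (1973). Manipulation of voting schemes: a general result. *Econometrica* 41, 587–601.

Harding, J. (2022). Proxy selection in transitive proxy voting. *Social Choice and Welfare* 58, 69–99. Posted on arXiv in July 2023.

Nehring, K. and Puppe, C. (2007). The structure of strategy-proof social choice. Part I: general characterization and possibility results on median spaces. *Journal of Economic Theory* 135, 269–305.

Puppe, C. and Slinko, A. (2019). Condorcet domains, median graphs and the single-crossing property. *Economic Theory* 67, 285–318.

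Satterthwaite, M. A. (1975). Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10, 187–217.
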